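# Exact Quenched Free Energy and a Second Transition in the Soft Committee Machine with ReLU Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine rigorously the quenched free energy of the ReLU soft committee machine with $K$ hidden units, $N$ Gaussian inputs and $\alpha NK$ examples, in the limit $K\to\infty$, $K/N\to0$. The result holds at every positive training temperature for a noiseless teacher, and more generally whenever the label-noise variance is below the temperature. Neither replica symmetry nor site symmetry is assumed. The replica-symmetric expression is exact, and the student–teacher overlap matrix concentrates near multiples of signed permutations. This proves the continuous specialization transition predicted by Afanah and Rosenow, with its critical amplitudes. We also prove that at low temperature a second, discontinuous transition occurs inside the specialized phase, near $\alpha=1$.

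## I. INTRODUCTION

The statistical mechanics of learning describes a trained network by a few overlaps between student and teacher weights [2]. For multilayer networks this reduction usually rests on the replica method and on two assumptions: symmetry among replicas, and symmetry among hidden units. If either fails, the location and order of a predicted transition can change.

The soft committee machine (SCM) is a basic test case. With sigmoidal units, its hidden units specialize in a first-order transition [3]. With ReLU units, a high-temperature calculation gives a continuous transition [4]. Afanah and Rosenow [1] extended the ReLU calculation to every inverse temperature $\beta$. Under both symmetry assumptions they obtained a continuous transition at
$$\alpha_c=\frac{2\pi}{\beta}+\frac{\pi-2}{2},$$
and they asked whether replica symmetry breaking alters this picture. Pérez Ortiz et al. [5] treat general activations with weight decay under the same assumptions.

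Existing proofs concern other settings. The committee machine of fixed width is solved in the Bayes-optimal case [6], where the temperature matches the label noise. A noiseless teacher learned at positive temperature is never of this kind. Without Bayes optimality or convexity, recent work gives variational formulas for random perceptrons [7] and upper bounds for single-layer networks with arbitrary priors [8]. We know of no earlier proof for the model of Ref. [1].

In this paper we solve that model for all $\alpha,\beta\in(0,\infty)$ and throughout the regime $1\ll K\ll N$. No breaking of either symmetry changes the limiting free energy, and the transition at $\alpha_c$ is continuous. The solution also specifies which saddle point is the equilibrium one. This reveals a transition not reported in Ref. [1]: at low temperature the generalization error drops, near $\alpha=1$, from above $0.02$ to almost zero. Section II defines the model and states the main theorem. Section III derives the phase diagram. The appendices prove the main theorem.

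## II. METHOD

The student is a $K\times N$ matrix $J$ with unit rows $J_i$, and $\nu$ is the uniform probability measure on such matrices. The teacher $B$ has orthonormal rows. For an input $\xi\sim\mathcal N(0,I_N)$ the output is
$$\sigma_J(\xi)=K^{-1/2}\sum_{i=1}^K\max(J_i\cdot\xi,0).$$
The label $\tau$ equals $\sigma_B(\xi)$ plus independent centered Gaussian noise of variance $\Sigma$. We fix $0\le\Sigma<T=1/\beta$. The case $\Sigma=0$ is that of Ref. [1]. For $P$ independent examples, set
$$Z=\int d\nu(J)\,\exp\Big[-\frac1{2T}\sum_{\mu=1}^P(\sigma_J(\xi^\mu)-\tau^\mu)^2\Big],\qquad \varepsilon_g(J)=\tfrac12\mathbb E(\sigma_J-\sigma_B)^2 .$$
We write $n=NK$. Limits are taken along any sequence with $K\to\infty$, $K/N\to0$ and $P/n\to\alpha\in(0,\infty)$.

The even part $|x|/2$ of the activation has covariance kernel
$$k(x)=\frac{\sqrt{1-x^2}+x\arcsin x-1}{2\pi}=\sum_{p=2,4,\dots}c_px^p,\qquad k_1=k(1)=\frac14-\frac1{2\pi},$$
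with all $c_p>0$ and $c_2=1/4\pi$. An overline denotes the average over $i=1,\dots,K$. For a $K\times K$ matrix, put $k[A]=K^{-1}\sum_{ij}k(A_{ij})$ and $\|A\|^2=K^{-1}\sum_{ij}A_{ij}^2$. Whenever the terms are defined,
$$\overline{k(A_{ii})}\le k[A]\le\overline{k(|A_i|)},\qquad |k[A]-k[A']|\le(\|A\|+\|A'\|)\|A-A'\|.\tag{1}$$
Let $R=JB^\top$, $Q=JJ^\top$ and $\ell_J=\frac1{2\sqrt K}\sum_i(J_i-B_i)$. The residual $a_J=\sigma_J-\tau$ is centered, with covariance
$$c(J,J')=\Sigma+\ell_J\cdot\ell_{J'}+k[JJ'^\top]-k[R]-k[R']+k_1.\tag{2}$$
In particular, $c(J,J)=\Sigma+2\varepsilon_g(J)$.

The entropic and energetic terms are
$$S(\Delta,\delta)=\frac{\delta-\Delta^2}{1-\delta}+\ln(1-\delta),\qquad e(V,E)=\ln\frac VT+\frac EV .$$
With $V_0=T+k_1$, $V(\delta)=V_0-k(\delta)$ and $\Gamma(\Delta)=\Sigma+k_1-2k(\Delta)$, define
$$\phi(\Delta,\delta)=S(\Delta,\delta)-\alpha\,e\big(V(\delta),\,\Gamma(\Delta)+k(\delta)\big),\qquad \Phi(\Delta)=\min_{\Delta^2\le\delta\le\Delta}\phi(\Delta,\delta).\tag{3}$$
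For $\Sigma=0$, $-\phi$ is the free-energy density of Ref. [1] after elimination of the off-diagonal order parameters. Since $k_1-2k(\Delta)+k(\Delta^2)=\sum_pc_p(1-\Delta^p)^2$, on the domain of Eq. (3) we have
$$0<E:=\Gamma(\Delta)+k(\delta)\le V(\delta)-(T-\Sigma).\tag{4}$$
The function $\Phi$ is continuous on $[0,1)$ and tends to $-\infty$ at $1$. Let $\Phi^*$ be its maximum and $\mathcal M$ the set of its maximizers.

**Theorem 1.** *For every $\alpha>0$ and $0\le\Sigma<T$:*

*(a) $\frac2n\ln Z\to\Phi^*$ in $L^1$.*

*(b) For each $\epsilon>0$, the expected Gibbs probability of the following event tends to one: there are $\Delta\in\mathcal M$ and a signed permutation matrix $O$ such that*
$$\|R-\Delta O\|+\|Q-I\|+|\varepsilon_g(J)-k_1+k(\Delta)|\le\epsilon.\tag{5}$$

The proof has three parts.

1. We replace the residual by a Gaussian field with covariance (2) (Appendix A). This uses Lindeberg replacement as in Ref. [9], and conditioning on a non-Gaussian component as in Ref. [10].
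2. We prove an upper bound with a separate trial overlap for each hidden unit (Appendix B). A concavity property of the ReLU kernel then forces all units to behave alike (Appendices C and D).
3. For the lower bound we construct an auxiliary Bayes-optimal problem, with a shifted kernel and labels of reduced variance (Appendix E). Its dominant band of configurations has the same covariance as a band around the teacher, plus a nonnegative constant. Such a constant can only lower $\ln Z$. The analysis of planted models band by band is familiar from spherical spin glasses [11]. The particular auxiliary problem and the comparison are what allow us to leave the Bayes-optimal case.

## III. RESULTS AND DISCUSSION

Put $\lambda(x)=\arcsin\sqrt x/\sqrt x$ and $t=(\delta-\Delta^2)/(1-\delta)$. By Lemma 6, every nonzero $\Delta\in\mathcal M$ and its minimizing $\delta$ satisfy $\Delta^2<\delta<\Delta$ and the saddle-point equations
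$$\alpha=\frac{2\pi V(\delta)}{(1-\delta)\lambda(\Delta^2)},\tag{6}$$
$$\theta:=\frac{E}{V(\delta)}=\frac{t\,\lambda(\Delta^2)}{\delta\,\lambda(\delta^2)}.\tag{7}$$
Below, $\varepsilon_g$ denotes the limiting value $k_1-k(\Delta)$ in Theorem 1(b).

### A. Behavior near $\alpha_c$

**Corollary.** *Let $\alpha_c=2\pi V_0=2\pi/\beta+(\pi-2)/2$ and $\theta_0=(\Sigma+k_1)/V_0<1$. Then $\mathcal M=\{0\}$ for $\alpha\le\alpha_c$, and $0\notin\mathcal M$ for $\alpha>\alpha_c$. As $\alpha\downarrow\alpha_c$, every maximizer obeys*
$$\delta\sim\frac{6}{5+\theta_0}\,\frac{\alpha-\alpha_c}{\alpha_c},\qquad\Delta^2\sim(1-\theta_0)\delta,\qquad k_1-\varepsilon_g\sim\frac{\Delta^2}{4\pi}.$$

*Proof.* We have $k(\delta)\le k_1\delta^2$, and $\lambda$ is convex and increases from $1$ to $\pi/2$. Hence, for $0<\Delta^2\le\delta<1$,
$$\frac{2\pi V(\delta)}{(1-\delta)\lambda(\Delta^2)}\ge\alpha_c\,\frac{1+\delta}{1+(\pi/2-1)\delta}>\alpha_c.\tag{8}$$
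So Eq. (6) has no nonzero solution for $\alpha\le\alpha_c$, and its solutions tend to zero as $\alpha\downarrow\alpha_c$. Uniformly in $\delta\le\Delta$,
$$\phi(\Delta,\delta)-\phi(0,0)=\Big(\frac\alpha{\alpha_c}-1\Big)\Delta^2+\Big(1-\frac{\alpha\theta_0}{\alpha_c}\Big)\frac{\delta^2}2+O(\Delta^3).$$
For $\alpha>\alpha_c$ this is positive at small $\Delta>0$, so $0\notin\mathcal M$. Finally, Eq. (7) gives $t/\delta\to\theta_0$, and Eq. (6) gives $\alpha/\alpha_c=1+\delta-\Delta^2/6+O(\delta^2)$. ∎

For $\Sigma=0$ these are the amplitudes predicted in Ref. [1]. Label noise changes the amplitudes but leaves $\alpha_c$ unchanged.

### B. The regime $\alpha\to\infty$

Equation (6) forces $\delta\to1$, with $1-\delta\sim4T/\alpha$. Equation (7) then gives $t\to\Sigma/T$. Since $1-\Delta^2=(1+t)(1-\delta)$ and $k'(1)=1/4$,
$$\varepsilon_g\sim\frac{T+\Sigma}{2\alpha}.$$
For a noiseless teacher this proves the law $\varepsilon_g\sim1/(2\alpha\beta)$.

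### C. A second transition at low temperature

**Theorem 2.** *Fix $\Delta_1\in(0.9,1)$ and $\epsilon>0$. For all sufficiently small $T$ and all $\Sigma<T$:*

- *$\mathcal M$ avoids $[0.9,\Delta_1]$ for every $\alpha$;*
- *$\mathcal M\subset[0,0.9)$ for $\alpha\le1$;*
- *$\mathcal M\subset(\Delta_1,1)$ for $\alpha\ge1+\epsilon$.*

*At some $\alpha\in(1,1+\epsilon)$, maximizers on the two sides of the gap coexist.*

*Proof.* Equation (6), the bound $\delta\ge\Delta^2$ and the convexity of $k$ give, at any $T$,
$$\alpha\ge\frac{\Delta\,(k_1-k(\Delta^2))}{(1-\Delta^2)k'(\Delta)}=1+\frac2\pi\Big(\sqrt2-\frac43\Big)\sqrt{1-\Delta}+O(1-\Delta).$$
After enlarging $\Delta_1$, a maximizer above $\Delta_1$ therefore requires $\alpha>1$.

Next take solutions of Eqs. (6) and (7) with $\Delta\in[0.9,\Delta_1]$ and $T\to0$. Any limit point solves Eq. (7) with $T=\Sigma=0$, and has $t>0$ by Eq. (4). If $\delta<\Delta$ there, Lemma 8 would give $d(1)>0$, whereas $d(1)=T-\Sigma-\gamma T^2=0$. Thus $\delta=\Delta$ in the limit, and
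$$\alpha\to\alpha_0(\Delta)=\frac{\Delta(k_1-k(\Delta))}{(1-\Delta)k'(\Delta)}.$$
With $\Delta=\cos\vartheta$, the inequality $\alpha_0>1$ reads $\Delta(\vartheta-\sin\vartheta)>(\frac\pi2-\vartheta)(1-\Delta)^2$. It follows from $\frac23\Delta(1-\vartheta^2/20)>\vartheta(\frac\pi2-\vartheta)$. For $\Delta\ge0.9$ we have $\vartheta<0.46$, so the left side exceeds $0.59$ and the right side is below $0.52$. After shrinking $\epsilon$, a maximizer in $[0.9,\Delta_1]$ thus requires $\alpha\ge1+\epsilon$ when $T$ is small.

Now let $\alpha\ge1+\epsilon$. For $\Delta\le\Delta_1$, the bounds $S\le0$ and $E>0$ give $\Phi(\Delta)\le-\alpha\ln[(k_1-k(\Delta_1))/T]$. At $\Delta=1-T$ we have $S\ge\ln T$ and $E\le V\le2T$. Hence
$$\Phi(1-T)-\Phi(\Delta)\ge(\alpha-1)\ln(1/T)-C\alpha ,$$
with $C$ depending only on $\Delta_1$. This is positive for small $T$, uniformly in $\alpha\ge1+\epsilon$, and the three claims follow.

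The values of $\alpha$ with a maximizer below the gap form a closed set, as do those with one above. These sets cover $[1,1+\epsilon]$, so they meet. ∎

Since $\alpha_c\to(\pi-2)/2<1$, the jump lies inside the specialized phase. Below it the error exceeds $k_1-k(0.9)>0.02$, more than a fifth of the plateau value $k_1\approx0.091$. The replica calculation of Ref. [5] finds that with weight decay the specialization transition itself becomes discontinuous at large $\beta$. With normalized weights the two phenomena are separate.

## IV. CONCLUSION

We have shown that the replica-symmetric, site-symmetric free energy of the ReLU SCM is exact at every positive temperature above the label-noise variance. The equilibrium state is selected by the max–min rule (3). It specializes continuously at $\alpha_c$, and at low temperature it jumps to nearly perfect generalization at about one example per weight.

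The results concern equilibrium with Gaussian inputs, at leading order in $NK$. They do not determine the signs in the matrix $O$ or the law of the overlap between two students; $\delta$ enters as a variational parameter. The estimates in Appendix C use the form of the ReLU kernel. Other activations, and temperatures below the noise variance, need further work.

## APPENDIX A: REDUCTION TO A GAUSSIAN FIELD

Let $A$ be a set with a finite nonzero measure; subsets of weight space carry $\nu$. Let $a_1,\dots,a_P$ be independent copies of a real random field $a$ on $A$, and put
$$Z_A=\int_Ae^{-\sum_\mu a_\mu^2/2T},\qquad\mathcal F(A,a)=\frac2n\mathbb E\ln Z_A .$$
For a centered Gaussian field with covariance $c$ we write $\mathcal F(A,c)$. A *partition* always has $e^{o(n)}$ cells. Our estimates hold along arbitrary sequences of cells, so their errors are uniform over cells. Brackets denote Gibbs averages, and $C,c_0$ denote positive constants.

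**Lemma 1.** *Assume the squares of all fields below are uniformly integrable, uniformly in the point and in $N$.*

*(a) Suppose that, for each fixed $l$, the laws of $a$ and $b$ at $l$ points are at bounded-Lipschitz distance $o(1)$, uniformly in the points. Then $\mathcal F(A,a)=\mathcal F(A,b)+o(1)$. This applies to Gaussian fields with uniformly close covariances.*

*(b) For a partition $(A_j)$ of $A$, $\frac2n\ln Z_A-\max_j\mathcal F(A_j,a)\to0$ in $L^1$.*

*(c) Let $G$ be centered Gaussian with covariance $c$, and let $m$ be an independent variable that is constant on $A$. Then*
$$\mathcal F(A,G+m)=\mathcal F(A,c+\mathbb Em^2)+o(1)\le\mathcal F(A,c)+o(1).$$

*Proof.* Adding one example multiplies $Z_A$ by $w=\langle e^{-a^2/2T}\rangle$. By Jensen's inequality, $0\le-\ln w\le\langle a^2\rangle/2T$. So $\ln w$ is uniformly integrable, uniformly over the measure $\langle\cdot\rangle$.

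(a) Every moment of $w\in(0,1]$ changes by $o(1)$ when $a$ is replaced by $b$. By polynomial approximation and uniform integrability, so does $\mathbb E\ln w$. Replace the examples one at a time.

(b) Reveal the examples in turn. The martingale increments of $\ln Z_{A_j}$ are differences of conditional expectations of $\ln w$. They are bounded above, and uniformly integrable given the past. Using $e^x\le1+x+|x|\min(|x|,1)$ for $x\le1$, we obtain
$$\mathbb Ee^{\eta(\ln Z_{A_j}-\mathbb E\ln Z_{A_j})}\le e^{P\eta\,\omega(\eta)},\qquad \omega(\eta)\to0\ \text{ as }\eta\downarrow0 .$$
Thus $\mathbb E\max_j(\ln Z_{A_j}-\mathbb E\ln Z_{A_j})_+=o(n)$. Each of these differences is centered, so its negative part also has mean $o(n)$. Finally, $\ln Z_A=\max_j\ln Z_{A_j}+o(n)$.

(c) For $y\in\mathbb R^P$ let $f(y)=\mathbb E\ln\int_A\exp[-\sum_\mu(y_\mu+G_\mu)^2/2T]$. By rotation invariance it depends only on $|y|$. The Gibbs average of an energy is at most its unweighted average, so $|\nabla f|\le T^{-1}(|y|^2+CP)^{1/2}$. For $y=(m_\mu)$, the law of large numbers gives $|y|/\sqrt P-(\mathbb Em^2)^{1/2}\to0$ in $L^2$. The same holds for Gaussian $m$, which proves the equality. For the inequality, rotate $y$ onto the first axis and delete the first example. This gives $f(y)\le f(0)+C$. ∎

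Let $\Omega_M=\{J:\varepsilon_g(J)\le M\}$.

**Lemma 2.** *For the ReLU residual, $\mathbb EZ_{\Omega_M^c}\le\omega_M^P$, where $\omega_M\to0$ as $M\to\infty$, uniformly in $N,K$.*

*Proof.* Put $X=\sigma_J-\mathbb E\sigma_J$. The difference $a_J-X$ is bounded in $L^2$, so $\|X\|_2\to\infty$ as $\varepsilon_g(J)\to\infty$. It suffices to show that $\eta=\mathbb P(-b<X\le b)\to0$ for each fixed $b$.

Since $X$ is convex in $\xi$, its distribution function is log-concave by Prékopa's theorem. Therefore $\mathbb P(X\le b-2bj)\le(1-\eta)^j$ for $j\ge0$, and $\|X\|_1=2\mathbb EX_-\le4b/\eta$.

The projection $X_2$ of $X$ onto Hermite degrees one and two carries a fraction at least $c_2/k_1>1/2$ of the variance. Hypercontractivity gives $\|X_2\|_4\le3\|X_2\|_2$. By Hölder's inequality,
$$\|X_2\|_2^2=\mathbb EXX_2\le3\|X\|_1^{1/2}\|X\|_2^{1/2}\|X_2\|_2 .$$
Hence $\|X\|_1\ge\|X\|_2/18$, and $\eta\to0$. ∎

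**Lemma 3.** *On $\Omega_M$ the variables $a_J^2$ are uniformly integrable. For any finite measure on $A\subset\Omega_M$, $\mathcal F(A,a)=\mathcal F(A,c)+o(1)$, with $c$ given by Eq. (2).*

*Proof.* The centered even part of $\sigma_J$ has the Wiener chaos expansion
$$F_J=\sum_{p=2,4,\dots}b_pI_p(\mathcal T_p(J)),\qquad\mathcal T_p(J)=K^{-1/2}\sum_iJ_i^{\otimes p},\qquad p!\,b_p^2=c_p .$$
On $\Omega_M$, both $|\ell_J|$ and $\mathbb EF_J^2=k[Q]\ge c_2\|Q\|^2$ are bounded. Degrees above $p_0$ contribute variance at most $\|Q\|^2\sum_{p>p_0}c_p$. We may therefore truncate the expansion with a uniformly small $L^2$ error, and hypercontractivity gives uniform integrability.

We have $\|Q\|_{\rm op}\le C\sqrt K$, and at most $C\sqrt K$ singular values of $J$ exceed $K^{1/8}$. Consider the projection onto the span of their right singular vectors and $\ell_J$. Approximate it within $1/K$ in operator norm by a projection $\Pi_0$ from a net of size $\exp O(N\sqrt K\ln K)$. Then specify each row of $J\Pi_0$ within $K^{-2}$, which takes $\exp O(K^{3/2}\ln K)$ choices. This defines a partition, and on each cell
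$$\|J\Pi_0^\perp\|_{\rm op}\le2K^{1/8},\qquad|\ell_J\Pi_0^\perp|=o(1).$$

Let $\mathbb E_0$ denote conditioning on $\Pi_0\xi$ and the label noise. The field $\mathbb E_0F_J$ has covariance $k[J\Pi_0J'^\top]$. Hence $\mathbb E_0a_J$ is within $o(1)$ in $L^2$ of its value $m$ at one point of the cell. Thus, in $L^2$,
$$a_J=m+X_J+o(1),\qquad X_J=F_J-F_B-\mathbb E_0(F_J-F_B).$$

The kernel $\mathcal T_p(J)-\mathcal T_p(J\Pi_0)$ is a sum of $2^p-1$ tensors, each containing a factor $J_i\Pi_0^\perp$. Split the factors of one of them into two nonempty groups, and view it as a matrix $K^{-1/2}\sum_iv_i\otimes v_i'$. The Gram matrices of $(v_i)$ and $(v_i')$ are entrywise products of copies of $J\Pi_0J^\top$ and $J\Pi_0^\perp J^\top$. Entrywise multiplication by a positive semidefinite matrix with diagonal at most one does not increase the operator norm. So one Gram matrix has norm at most $4K^{1/4}$, and the other at most $C\sqrt K$. The matrix therefore has norm $O(K^{-1/8})$. The same holds for $B$. As the kernels of $X_J$ have bounded Euclidean norm, all their nontrivial self-contractions tend to zero.

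We now use the fourth-moment theorem [12]. It states that a vector of multiple Wiener integrals of fixed orders is asymptotically Gaussian if its covariance converges and all nontrivial self-contractions of its kernels vanish in the limit.

Take $X=(X_{J^1},\dots,X_{J^l})$, and obtain $X'$ by resampling $\Pi_0^\perp\xi$. These two vectors are uncorrelated. By the theorem, applied along subsequences, they are asymptotically independent and Gaussian. For bounded Lipschitz $f$ this gives $\mathrm{Var}(\mathbb E_0f(X))=\mathrm{Cov}(f(X),f(X'))\to0$. So $X$ is asymptotically Gaussian and independent of $m$.

Since $\mathbb Em^2+\mathbb EX_JX_{J'}=c(J,J')+o(1)$, Lemma 1(a,c) proves the claim on each cell. Lemma 1(b) combines the cells. ∎

## APPENDIX B: THE ENERGETIC AND ENTROPIC TERMS

The next lemma is a quadratic-loss counterpart of the bounds for bounded losses in Ref. [8]. The proof combines Mourrat's contact-point argument [13] with the first Ghirlanda–Guerra identity [14]. Below, $W$ is white noise on a Hilbert space.

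**Lemma 4.** *Let $x$ map $A$ into that space, with $|x|^2=D$ constant on $A$ and bounded in $N$. Let $0\le v\le D$. Suppose that, uniformly in $h\ge0$,*
$$\frac2n\mathbb E\ln\int_Ae^{h\sqrt n\,W\cdot x}\le S_0+h^2v+o(1)(1+h^2).$$
*Then $\mathcal F(A,x\cdot x')\le S_0-\alpha\,e(T+v,D-v)+o(1)$.*

*Proof.* Normalize the measure. Then $S_0\ge-o(1)$ and $\mathcal F\le0$, so we may assume $S_0$ is bounded. Let $G$ have $P$ independent white-noise rows, and define
$$F(b,h)=\frac2n\mathbb E\ln\int_Ae^{-b|Gx|^2/2+h\sqrt nW\cdot x},\qquad w(b,v)=\frac v{1+bv}+\frac{D-v}{(1+bv)^2}.$$
Note that $\int_0^\beta w(b,v)\,db=e(T+v,D-v)$, and that $w$ is nonincreasing and Lipschitz in $v\in[0,D]$.

For replicas, put $q_{jl}=x^j\cdot x^l$ and $p_{jl}=Gx^j\cdot Gx^l/P$. Write $\bar q=\mathbb E\langle q_{12}\rangle$, $\bar v=D-\bar q$, $p_1=\mathbb E\langle p_{11}\rangle$ and $p_0=\mathbb E\langle p_{12}\rangle$. Then $\partial_hF=2h\bar v$ and $\partial_bF=-Pp_1/n$. Also $\mathbb E\langle p_{11}^2\rangle\le3D^2$, because this average decreases with $b$.

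*Contact point.* Fix a small $\epsilon>0$, and maximize
$$F(b,h)+\alpha\int_0^bw(b',v)\,db'-h^2(v+\epsilon^2)+2\epsilon^2h-\frac{\epsilon}{\beta+1-b}$$
over $0\le b<\beta+1$ and $h\ge0$. Since $F(b,h)\le F(0,h)$, the maximum is attained with $h$ bounded uniformly in large $N$. If it is attained at $b=0$, comparison with the point $(\beta,0)$ gives the claim up to $\epsilon+2\epsilon^2$.

Suppose instead that $b>0$ along a subsequence. The $h$-derivative is positive at $h=0$, so the maximum is interior, and
$$h(v+\epsilon^2-\bar v)=\epsilon^2,\qquad p_1\le w(b,v)-\frac{\epsilon}{\alpha(\beta+1)^2}+o(1).\tag{B1}$$
In particular, $h$ is bounded away from zero and $\bar v\le v+\epsilon^2$.

*Concentration.* Let $Y=W\cdot x/\sqrt n$. At the maximum $\partial_h^2F\le C$, so $\mathbb E\langle(Y-\langle Y\rangle)^2\rangle\le C/n$. The random version of $F$ is convex in $h$, with derivative $2\langle Y\rangle$. Its variance is $O(1/n)$, by the Efron–Stein inequality for the rows of $G$ and the Poincaré inequality for $W$. Maximality also gives $F(b,h+\eta)\le F+\eta\,\partial_hF+C\eta^2$ for $|\eta|\le h$. Difference quotients with $\eta=\pm n^{-1/4}$ now show that $\mathrm{Var}\langle Y\rangle\to0$.

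Let $f$ be one of the $p_{jl}$ with $j,l\le m$. Integrating $\mathbb E\langle Y^1f\rangle$ by parts in $W$, and using the concentration of $Y$, we get
$$m\,\mathbb E\langle fq_{1,m+1}\rangle=\bar q\,\mathbb E\langle f\rangle+\sum_{l=2}^m\mathbb E\langle fq_{1l}\rangle+o(1).$$
Put $\mathcal C=\mathbb E\langle q_{12}p_{12}\rangle-\bar qp_0$. Up to $o(1)$, the cases $m=1,2,3$ give
$$\mathbb E\langle q_{12}p_{11}\rangle=\bar qp_1,\qquad\mathbb E\langle q_{12}p_{13}\rangle=\bar qp_0+\tfrac12\mathcal C,\qquad\mathbb E\langle q_{12}p_{34}\rangle=\bar qp_0+\tfrac13\mathcal C.\tag{B2}$$
Consequently
$$0\le\frac1P\mathbb E\big|\langle x\otimes Gx\rangle-\langle x\rangle\otimes\langle Gx\rangle\big|^2=\mathbb E\langle q_{12}(p_{12}-2p_{13}+p_{34})\rangle=\tfrac13\mathcal C+o(1).$$

*Training error.* Integration by parts in $G$ gives
$$p_1=D-b\,\mathbb E\langle Dp_{11}-q_{12}p_{12}\rangle,\qquad p_0=\bar q-b\,\mathbb E\langle Dp_{12}+q_{12}p_{22}-2q_{13}p_{23}\rangle .$$
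Inserting Eq. (B2) and subtracting yields $p_1-p_0=\bar v/(1+b\bar v)+o(1)$. Substituting back,
$$p_1=w(b,\bar v)+\frac{b\,\mathcal C}{1+b\bar v}+o(1)\ge w(b,v)-C\epsilon^2-o(1),$$
with $C$ independent of $\epsilon$. For small $\epsilon$ this contradicts Eq. (B1). ∎

Let $\Pi=B^\top B$, and let $u_i$ be the unit vector along $J_i\Pi^\perp$. The Chernoff bound for the beta distribution gives, uniformly for $0\le r\le1-K/N$,
$$\nu(|J_i\Pi|\ge r)\le(1-r^2)^{N/2}e^{o(N)}.\tag{B3}$$

**Lemma 5.** *Let $\chi$ be convex and $C^1$ on $[-1,1]$, and nondecreasing on $[0,1]$. Let $0\le r_i\le1-K/N$. Suppose that a bounded covariance $c$ and constants $D,\Gamma$ satisfy, uniformly on $A$,*
$$|J_i\Pi|\ge r_i,\qquad c(J,J)=D+o(1),\qquad c(J,J')\ge\Gamma+\overline{\chi(J_i\cdot J_i')}-o(1).$$
*Choose $\delta_i\in[r_i^2,r_i]$ with $E=\Gamma+\overline{\chi(\delta_i)}\ge-o(1)$. Let $\mathcal D\supset A$ be any event depending only on $(u_i)$. Then*
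$$\mathcal F(A,c)\le\overline{S(r_i,\delta_i)}-\alpha\,e(T+D-E,E)+\frac2n\ln\nu(\mathcal D)+o(1).$$

*Proof.* Write $c=x\cdot x'$. By Lemma 1(a) we may rescale so that $|x|^2=D$. The hypotheses give $E\le D+o(1)$. We check the assumption of Lemma 4 with $v=D-E+o(1)$.

Following Guerra [15], interpolate between $h\sqrt nW\cdot x$ and $\sum_i\sqrt{w_iN}\,W_i\cdot J_i$. Here $w_i=h^2\chi'(\delta_i)$, and the $W_i$ are independent standard Gaussian vectors. Since $\chi$ lies above its tangents, $\frac2n\mathbb E\ln\int_A$ for the first field exceeds that for the second by at most
$$h^2\big[D-E-\overline{(1-\delta_i)\chi'(\delta_i)}+o(1)\big].\tag{B4}$$

For the second field, consider the Gibbs measure on the product set $\{|J_i\Pi|\ge r_i\text{ for all }i\}$. After averaging over the $W_i$, the directions $u_i$ are independent and uniform. By Jensen's inequality, restriction to $\mathcal D$ contributes at most $\frac2n\ln\nu(\mathcal D)$.

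It remains to treat one unit; we drop its index. The component in the teacher span contributes at most $\sqrt{wN}|W\Pi|$ to the exponent. The spherical average over the orthogonal component increases with its radius. It is therefore at most
$$\mathbb E_Xe^{\sqrt{wN}W\cdot X}\big/\,\mathbb P(|X|^2\ge1-r^2),\qquad X\sim\mathcal N\big(0,(1-\delta)\Pi^\perp/N\big).$$
By Cramér's theorem the denominator is $\exp[-\frac N2(y-1-\ln y)+o(N)]$, uniformly in $y=(1-r^2)/(1-\delta)\in[1,2]$. With Eq. (B3), $\frac2N\mathbb E\ln\int$ for this unit is at most
$$S(r,\delta)+w(1-\delta)+o(1)(1+w).$$
Average over the units and add Eq. (B4). ∎

## APPENDIX C: SADDLE-POINT CALCULATIONS

We have $k'(q)=q\lambda(q^2)/2\pi$ and $\lambda(x)=\int_0^1(1-xu^2)^{-1/2}du$. Thus $\lambda$ is log-convex, and $L=\lambda'/\lambda$ is positive and increasing. Put
$$\eta(q)=\frac{(1-q)k''(q)}{2k'(q)}=\frac{1-q}{2q}+q(1-q)L(q^2).$$
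From $\arcsin q\ge q$ we get $1+2q^2L(q^2)=qk''/k'\le(1-q^2)^{-1/2}$. Since also $k''$ increases on $(0,1)$,
$$L(x)\le\frac1{2\sqrt{1-x}},\qquad2q\,\eta(q)\le\sqrt{1-q},\qquad V(q)>(1-q)k'(q)(1+\eta(q)).\tag{C1}$$

**Lemma 6.** *For $0<\Delta<1$, the minimizer $\delta(\Delta)$ in Eq. (3) is unique and exceeds $\Delta^2$. If $\Delta\in\mathcal M$, then $\delta(\Delta)<\Delta$, and Eqs. (6) and (7) hold.*

*Proof.* With $k',V,\eta$ evaluated at $\delta$,
$$\partial_\delta\phi=\frac{k'E}{V^2}(\mathcal A-\alpha),\qquad\mathcal A=\frac{(\delta-\Delta^2)V^2}{(1-\delta)^2k'E}.$$
As $\mathcal A$ vanishes at $\delta=\Delta^2$, the first claim follows if $\mathcal A$ is strictly increasing. By Eq. (C1),
$$(1-\delta)\partial_\delta\ln\mathcal A>\frac1t-\frac{(1-\delta)k'}E-\frac{2\eta^2}{1+\eta}.\tag{C2}$$
Let $h(x)=k(x)-k(\delta)-(x-\delta)k'$. Then
$$E\ge(1+\delta-2\Delta)k'+h(1)-2h(\Delta).$$
Here $1+\delta-2\Delta\ge t(1-\delta)\ge0$, so $\Delta-\delta\le(1-\delta)/2$. Because $k''$ increases, $h(\Delta)\le h(1)/4$ and $h(1)\ge(1-\delta)k'\eta$. Hence $E\ge(1-\delta)k'(t+\eta/2)$.

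Since $t\le\delta$, the first two terms in Eq. (C2) sum to at least $\eta/[\delta(2\delta+\eta)]$. It thus suffices that $2\delta\eta(2\delta+\eta)\le1+\eta$. This follows from $2\delta\eta\le\sqrt{1-\delta}$ and $2\delta\sqrt{1-\delta}\le1$.

Now write $\delta=\Delta^2+u(\Delta-\Delta^2)$ with $0\le u\le1$. By uniqueness and the envelope theorem, $\Phi'$ exists and is the derivative at fixed $u$. If $u=1$, then $\partial_\delta\phi\le0$, that is, $\Delta/(1-\Delta)\le\alpha k'\theta/V$. In that case
$$\Phi'=-\frac\Delta{1-\Delta}+\frac{\alpha k'(2-\theta)}V>0,$$
because $\theta<1$. At a maximizer $u$ is therefore interior, and both partial derivatives of $\phi$ vanish. These conditions are Eqs. (6) and (7). ∎

The next lemma is the source of site symmetry.

**Lemma 7.** *For $s\ge0$, the function*
$$\mathcal G_s(r)=\min_{r^2\le\delta\le r}[S(r,\delta)-sk(\delta)]$$
*is strictly concave in the variable $k(r)$, for $0\le r<1$. For $r>0$, its minimizer is the unique point satisfying the first-order condition for a constrained minimum.*

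*Proof.* The $\delta$-derivative is $k'(\delta)$ times
$$\frac{2\pi(1-r^2/\delta)}{(1-\delta)^2\lambda(\delta^2)}-s .$$
By Eq. (C1), $(1-\delta)\lambda(\delta^2)$ is strictly decreasing. The displayed expression therefore increases with $\delta$, which proves the second claim.

There is a threshold $r_s\in[0,1)$ such that the minimizer is $\delta=r$ for $r\le r_s$. For $r>r_s$ it is the smooth increasing solution of $r^2=\delta-s(1-\delta)^2k'(\delta)$. In the two ranges, $d\mathcal G_s/dk(r)$ equals, respectively,
$$-s-\frac{2\pi}{(1-r)\lambda(r^2)}\qquad\text{and}\qquad-\frac{4\pi}{(1-\delta)\lambda(r^2)}.$$
If $r_s>0$, both equal $-2s$ there. The first is strictly decreasing. For the second, use $t=(\delta-r^2)/(1-\delta)=s(1-\delta)k'(\delta)$, which gives $dr^2/d\delta\le1+2t$ and $1-r^2=(1+t)(1-\delta)$. Then
$$\frac d{d\delta}\ln[(1-\delta)\lambda(r^2)]\le-\frac{1+t}{1-r^2}+\frac{1+2t}{2(1-r^2)}<0 .\qquad∎$$

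The last lemma compares the SCM with the auxiliary problem of Appendix E.

**Lemma 8.** *Let $0\le\Sigma\le T$, and let $0<\Delta^2<\delta<\Delta<1$ solve Eq. (7). Put*
$$\rho=\frac{\delta-t}{1-t}\in(0,\delta),\qquad\gamma=\frac{1-\theta}{V(\delta)}.$$
*For $q\in[\rho,1]$, define $t_q=(q-\rho)/(1-\rho)$, $r_q^2=\rho+(1-\rho)t_q^2$, and*
$$d(q)=T-\Sigma+2k(r_q)-2k(q)-\gamma V(q)^2 .$$
*Then $0<\gamma V(\rho)<1$, $d(\delta)=0$, and $d(q)>0$ for $q\ne\delta$.*

*Proof.* We have $t\le\theta<1$. By convexity and Eq. (C1),
$$V(\rho)-V(\delta)\le k'(\delta)\frac{(1-\delta)t}{1-t}<V(\delta)\frac t{1-t}.$$
Hence $0<\gamma V(\rho)<(1-\theta)/(1-t)\le1$.

Since $t_\delta=t$ and $r_\delta=\Delta$, we have $d(\delta)=0$. Differentiation gives
$$d'(q)=2k'(q)V(q)\Big[\gamma-\frac{1-\Theta(q)}{V(q)}\Big],\qquad\Theta(q)=\frac{t_q\lambda(r_q^2)}{q\lambda(q^2)}.$$
The bracket vanishes at $\delta$ by Eq. (7). It suffices to show that $(1-\Theta)/V$ is strictly decreasing, that is, $\Theta'V>(1-\Theta)k'$ on $(\rho,1)$.

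On this interval $q>t_q$ and $r_q^2-q^2=(q-t_q)(1-q)$. Put $y=t_q(1-q)L(q^2)$. Then $y\le\eta(q)$ and $y\le\frac12\sqrt{1-q}$. Convexity of $\lambda$ gives
$$1-\Theta\le(1-t_q/q)(1-y).$$
Monotonicity of $L$ gives
$$(1-q)\frac{\Theta'}\Theta=\frac{q-t_q}{qt_q}+2(1-q)\big[t_qL(r_q^2)-qL(q^2)\big]\ge\frac{q-t_q}{t_q}\Big(\frac1q-2y\Big)>0 .$$
Using $\Theta\ge t_q/q$ and Eq. (C1), we obtain
$$\Theta'V\ge k'(q)\,(1-t_q/q)(1+y)(1/q-2y).$$
Finally, $(1+y)(1/q-2y)>1-y$, because $2y^2<(1-q)/q$. ∎

## APPENDIX D: UPPER BOUND AND STRUCTURE OF THE OVERLAPS

**Proposition 1.** *For each $M$, $\limsup\mathcal F(\Omega_M,a)\le\Phi^*$. The inequality is strict if $\Omega_M$ is replaced by its subset on which Eq. (5) fails for all $\Delta\in\mathcal M$ and all $O$.*

*Proof.* By Lemma 3 we may use the Gaussian field (2). Partition the set according to the following data:

- $\ell_J$ and $\varepsilon_g(J)$, within $1/K$;
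- grid values $r_i\le1-K/N$ with $r_i\le|R_i|\le r_i+2K/N$;
- the position $j(i)$ and the sign of an entry of largest modulus in each row $R_i$.

Fix a cell $A$, and define $\Delta\ge0$ by $k(\Delta)=\overline{k(r_i)}$. On $A$, up to $o(1)$,
$$\zeta:=2\varepsilon_g-2k_1+2k(\Delta)=|\ell_J|^2+(k[Q]-k_1)+2\big(\overline{k(|R_i|)}-k[R]\big).\tag{D1}$$
All three terms on the right are nonnegative.

By Eqs. (1) and (2), Lemma 5 applies with $\chi=k$ and $\Gamma=\Gamma(\Delta)$. Let $s=\alpha E/V^2$, evaluated at $(\Delta,\delta(\Delta))$. Choose $\delta_i$ to attain $\mathcal G_s(r_i)$, and put $y=\overline{k(\delta_i)}$. Averaging Eq. (4) over the units gives
$$0\le\Gamma(\Delta)+y\le V_0-y-(T-\Sigma).$$

The energetic term in Lemma 5 is $e(V_0-y+\zeta,\Gamma(\Delta)+y)$. Its derivative in $\zeta$ is $(V-E)/V^2\ge c_0$. At $\zeta=0$ it is convex in $y$, with derivative $E/V^2$, so we may bound it below by its tangent at $y=k(\delta(\Delta))$.

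The functions $\phi(\Delta,\cdot)$ and $S(\Delta,\cdot)-sk$ have the same derivative at $\delta(\Delta)$. By Lemma 7, this point attains $\mathcal G_s(\Delta)$. Altogether,
$$\mathcal F(A,c)\le\Phi(\Delta)-\big[\mathcal G_s(\Delta)-\overline{\mathcal G_s(r_i)}\big]-c_0\zeta+\frac2n\ln\nu(\mathcal D)+o(1).\tag{D2}$$
The bracket is nonnegative by Lemma 7. Taking $\mathcal D$ to be the whole space and using Lemma 1(b) proves the first claim.

For the second claim, suppose a sequence of cells has $\mathcal F(A,c)\to\Phi^*$. Pass to a subsequence along which $\Delta$, $s$ and the empirical law of the $r_i$ converge. By Eq. (D2), the limit $\Delta_*$ lies in $\mathcal M$, and $\zeta\to0$. The function $\mathcal G_s$ is Lipschitz in $s$, and upper semicontinuous on $[0,1]$ with $\mathcal G_s(1)=-\infty$. Strict concavity therefore forces the limiting law to be the point mass at $\Delta_*$.

Equation (D1) now gives $\varepsilon_g\to k_1-k(\Delta_*)$ and $\|Q-I\|\to0$, uniformly on $A$. Its quartic term gives
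$$\overline{|R_i|^2\big(|R_i|^2-R_{i,j(i)}^2\big)}\to0 .$$
So $R_i$ approaches $\pm\Delta_*$ times the $j(i)$th coordinate vector, in mean square over $i$. If $\Delta_*=0$, this proves Eq. (5).

Let $\Delta_*>0$, and suppose that the map $j$ misses at least $\epsilon'K$ values. Then there are at least $\epsilon'K/2$ disjoint pairs with $j(i)=j(i')$. For each $J\in A$, all but $o(K)$ of them have $Q_{ii'}=o(1)$ and $|R_i\cdot R_{i'}|=\Delta_*^2+o(1)$. For those pairs, $|u_i\cdot u_{i'}|\ge\Delta_*^2/2$. Let $\mathcal D$ be the event that this holds for at least half of the pairs. Then
$$\nu(\mathcal D)\le2^K\big(2e^{-(N-K)\Delta_*^4/8}\big)^{\epsilon'K/4}\le e^{-c_0n},$$
contradicting Eq. (D2). Hence $j$ agrees with a permutation outside $o(K)$ rows. So Eq. (5) eventually holds on $A$, and $A$ cannot be a cell of the set where it fails. ∎

## APPENDIX E: LOWER BOUND

**Proposition 2.** *For $M\ge1$, $\liminf\mathcal F(\Omega_M,a)\ge\Phi^*$.*

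For a matrix $z$ of full row rank, write $\hat z=(zz^\top)^{-1/2}z$. For $0\le\rho<1$, put
$$k_\rho(t)=k(\rho+(1-\rho)t),\qquad k_\rho[A]=k[\rho I+(1-\rho)A].$$
The binomial expansion shows that $k_\rho[zz'^\top]-k(\rho)$ is a positive semidefinite kernel on matrices with unit rows.

Let $\mathcal U$ be the set of $K\times N$ matrices $u$ with $uu^\top=I$ and $uB^\top=0$, with its uniform probability measure. The free energy of a band is
$$\Psi(r,\Gamma)=\mathcal F\big(\mathcal U,\ k_{r^2}[uu'^\top]+\Gamma\big),\qquad\Gamma\ge-k(r^2).$$

### 1. Bands of the SCM

We claim that for every fixed $r\in[0,1)$,
$$\mathcal F(\Omega_M,a)\ge\ln(1-r^2)+\Psi(r,\Gamma(r))-o(1).\tag{E1}$$
Let $Y$ be a $K\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. Normalizing its rows gives the law $\nu$. Let $\mathsf E$ be the $K\times K$ matrix with all entries $1/K$, and set
$$X=\big(rI+(1-r)\mathsf E\big)B+\sqrt{1-r^2}\,\big(I-(1-K^{-1})\mathsf E\big)Y .$$
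Let $J$ be $X$ with normalized rows.

By the standard bounds on Gaussian singular values, the event
$$\|Y\Pi\|_{\rm op}+\|Y\Pi^\perp Y^\top-I\|_{\rm op}\le(K/N)^{1/4}$$
has probability tending to one. It is independent of $u=\widehat{Y\Pi^\perp}$, which is uniform on $\mathcal U$. On this event $\|Y-u\|_{\rm op}=o(1)$, all rows of $X$ have norm $1+o(1)$, and $\|J-X\|_{\rm op}=o(1)$.

The terms containing $\mathsf E$ ensure that $\ell_J=o(1)$. Since $\|\mathsf E\|\to0$, Eqs. (1) and (2) give
$$c(J,J')=k_{r^2}[uu'^\top]+\Gamma(r)+o(1).$$
In particular $J\in\Omega_1$. On the same event, the logarithm of the density of the law of $X$ with respect to that of $Y$ is
$$-\frac n2\ln(1-r^2)+N\ln K+\frac N2\mathrm{tr}(XX^\top-YY^\top)=-\frac n2\ln(1-r^2)+o(n).$$
Restrict the integral to this event and change the measure. Lemmas 3 and 1(a) then give Eq. (E1).

### 2. An auxiliary Bayes-optimal problem

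Fix $\rho\in[0,1)$, put $U=V(\rho)$, and fix $\gamma$ with $0\le\gamma U<1$. Define
$$\Lambda(y)=V_0-2y-\gamma(V_0-y)^2,$$
$$H(y)=-e(V_0-y,\Lambda(y)+y)=-\ln\frac{V_0-y}T-1+\gamma(V_0-y),$$
$$\psi(t)=t+\ln(1-t)+\alpha\tilde H(t),\qquad\tilde H=H\circ k_\rho .$$
On $[k(\rho),k_1]$, $H$ is increasing and $H''\ge V_0^{-2}$.

Let $\mathcal O$ be the set of matrices $z$ with unit rows and $\|zz^\top-I\|_{\rm op}\le(K/N)^{1/4}$. Then $\nu(\mathcal O)\to1$, and $\|z-\hat z\|_{\rm op}=o(1)$ on $\mathcal O$. Choose Hilbert-space vectors with $x(z)\cdot x(z')=k_\rho[\hat z\hat z'^\top]-k(\rho)$, so that $|x|^2=U-T$.

Draw $z^*$ from $\nu(\cdot\,|\,\mathcal O)$ and put $x^*=x(z^*)$. An example is a pair $(Y,G)$, generated as follows. First draw $Y\sim\mathcal N(0,U-\gamma U^2)$, independently of $z^*$. Then draw $G$ with density
$$\varphi_T(Y-G\cdot x^*)/\varphi_U(Y)$$
with respect to white noise, where $\varphi_v$ is the $\mathcal N(0,v)$ density. Equivalently, $G$ is Gaussian with mean $Yx^*/U$ and covariance $I-x^*\otimes x^*/U$.

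Given $z^*$, the residual $Y-G\cdot x$ is a centered Gaussian field. For any vectors $x,x'$, with $\kappa=x\cdot x^*$ and $\kappa'=x'\cdot x^*$, its covariance is
$$x\cdot x'+U-\kappa-\kappa'-\gamma(U-\kappa)(U-\kappa').\tag{E2}$$
By rotation invariance we may take $\hat z^*=B$ when computing its free energy. With $y=k_\rho[\hat zB^\top]$, the covariance becomes
$$c^\circ(z,z')=k_\rho[\hat z\hat z'^\top]+V_0-y-y'-\gamma(V_0-y)(V_0-y').$$
We claim that
$$\mathcal F(\mathcal O,c^\circ)\ge\max_{[0,1)}\psi-o(1).\tag{E3}$$

To prove this, observe a Poisson number of examples with mean $\alpha'n$. Observe also $\sqrt{wN}\hat z^*$ plus a standard Gaussian matrix. Let $\mathcal K(\alpha',w)$ be $2/n$ times the relative entropy of these data with respect to a reference law. Under the reference law the count and the labels $Y$ are unchanged, and everything else is white noise.

Each example adds a bounded amount of relative entropy, so the Poisson count costs only $o(1)$. Writing out the likelihood ratio gives
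$$\mathcal K(\alpha,0)=\mathcal F(\mathcal O,c^\circ)-\alpha\tilde H(0)+o(1).$$
Brackets now denote the posterior. The mutual information of a Gaussian channel has derivative, in the signal-to-noise ratio, equal to half the minimum mean-square error [16]. This identity and the Gaussian capacity bound give
$$\partial_w\mathcal K=\bar t:=\mathbb E\big\langle\overline{\hat z_i^1\cdot\hat z_i^2}\big\rangle\in[0,1],\qquad\mathcal K(0,w)\ge w-\ln(1+w).$$

Let $m=\langle x\rangle$ and $V_m=U-|m|^2$. For a new example, $\varphi_{V_m}(Y-G\cdot m)/\varphi_U(Y)$ is a probability density with respect to the reference law. By the chain rule and Gibbs' inequality, the example adds at least the expected logarithm of this density.

Equation (E2) with $x=x'=m$ is concave in $\kappa$, whose posterior mean is $|m|^2$. So the conditional mean of $(Y-G\cdot m)^2$ is at most $V_m-\gamma V_m^2$. Therefore
$$\partial_{\alpha'}\mathcal K\ge\mathbb EH(k(\rho)+|m|^2)-\tilde H(0)\ge\tilde H(\bar t)-\tilde H(0).$$
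The last step uses Jensen's inequality and $k(\rho)+\mathbb E|m|^2=\mathbb E\langle k_\rho[\hat z^1\hat z^{2\top}]\rangle\ge k_\rho(\bar t)$.

Fix $t\in[0,1)$ and follow the line $w=(\alpha-\alpha')\tilde H'(t)$. By convexity, $d\mathcal K/d\alpha'\ge\tilde H(t)-t\tilde H'(t)-\tilde H(0)$. With $w_0=\alpha\tilde H'(t)$, integration gives
$$\mathcal K(\alpha,0)+\alpha\tilde H(0)\ge w_0(1-t)-\ln(1+w_0)+\alpha\tilde H(t)\ge\psi(t).$$
This proves Eq. (E3).

### 3. The dominant band of the auxiliary problem

Partition $\mathcal O$ by $y$, within $1/K$, and by grid values $t_i$ of $|z_i\Pi|$ as in Appendix D. In this subsection $R=\hat zB^\top$ and $\bar y=\overline{k_\rho(t_i)}$.

Equation (1) gives $y\le\bar y+o(1)$. Convexity and $|R_{ii}|\le t_i+o(1)$ give $y+\bar y\ge2k(\rho)-o(1)$. Hence
$$\Lambda(y)-\Lambda(\bar y)=(\bar y-y)[2-\gamma(2V_0-y-\bar y)]\ge2(1-\gamma U)(\bar y-y)-o(1).$$
Also $\Lambda(\bar y)+\bar y>0$. We may thus apply Lemma 5 with $\chi=k_\rho$, $\Gamma=\Lambda(y)$, $D=k_1+\Lambda(y)$ and $r_i=\delta_i=t_i$. Using the strong convexity of $H$,
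$$\mathcal F(A,c^\circ)\le\overline{\psi(t_i)}-c_0\overline{(k_\rho(t_i)-\bar y)^2}-c_0(\bar y-y)+o(1).$$

Take a cell $A$ with the largest $\mathcal F$, and compare with Eq. (E3) using Lemma 1(b). We find $\bar y-y\to0$. Moreover, every subsequence has a further subsequence along which the empirical law of the $t_i$ tends to a point mass at a maximizer $t_*<1$ of $\psi$.

Assume that $\rho>0$ or $t_*=0$. We claim that $\|R-t_*I\|\to0$ on $A$. This is immediate if $t_*=0$. Otherwise, observe that the squared norm of row $i$ of $\rho I+(1-\rho)R$ is
$$(\rho+(1-\rho)|R_i|)^2-2\rho(1-\rho)(|R_i|-R_{ii}).$$
So Eq. (1) and $\bar y-y\to0$ force $\overline{|R_i|-R_{ii}}\to0$, which gives the claim.

Write $\hat z=RB+(I-RR^\top)^{1/2}u$. The cell is invariant under rotations that fix the rows of $B$, so $u$ is uniform on $\mathcal U$ conditionally on $A$. Put $q=\rho+(1-\rho)t_*$ and $r^2=\rho+(1-\rho)t_*^2$. By Eq. (1), on $A$,
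$$c^\circ(z,z')=k_{r^2}[uu'^\top]+\Lambda(k(q))+o(1).$$
Bounding $\nu(A)$ by Eq. (B3), we conclude that along the subsequence
$$\max\psi\le\ln(1-t_*^2)+\Psi\big(r,\Lambda(k(q))\big)+o(1).\tag{E4}$$

### 4. Comparison and completion of the proof

Suppose that $\Lambda(k(q))\ge\Gamma(r)$. Lemma 1(c) then lets us replace $\Lambda(k(q))$ by $\Gamma(r)$ in Eq. (E4). Since $1-r^2=(1-\rho)(1-t_*^2)$, Eq. (E1) yields
$$\liminf\mathcal F(\Omega_M,a)\ge\ln(1-\rho)+\max\psi.\tag{E5}$$
It remains to choose $\rho$ and $\gamma$. We use the Corollary of Sec. III A, whose proof concerns only the function $\Phi$.

*Case $\alpha>\alpha_c$.* Choose $\Delta\in\mathcal M$, which is nonzero, and take $\rho,\gamma$ from Lemma 8. Then $\rho>0$, and $\Lambda(k(q))-\Gamma(r)=d(q)\ge0$ whatever the value of $t_*$. At $t=(\delta-\Delta^2)/(1-\delta)$ we have $\ln(1-\rho)+\psi(t)=\phi(\Delta,\delta)=\Phi^*$.

*Case $\alpha\le\alpha_c$.* Take $\rho=0$ and $\gamma=(T-\Sigma)/V_0^2$. Equation (8) with $\Delta=\delta=t$ gives
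$$\psi'(t)\le-\frac t{1-t}+\frac{\alpha k'(t)}{V(t)}<0\qquad(t>0).$$
So $t_*=0$. Moreover, $\Lambda(0)=\Gamma(0)$ and $\psi(0)=\phi(0,0)=\Phi^*$.

In both cases Eq. (E5) proves Proposition 2. ∎

*Proof of Theorem 1.* By Propositions 1 and 2 and Lemma 1(b), $\frac2n\ln Z_{\Omega_M}\to\Phi^*$ in $L^1$ for each $M\ge1$. For large $M$, Lemma 2 and Markov's inequality give $Z_{\Omega_M^c}/Z_{\Omega_M}\to0$ in probability. Since $\ln Z_{\Omega_M}\le\ln Z\le0$, part (a) follows. By the strict inequality in Proposition 1 and Lemma 1(b), the part of $\Omega_M$ where Eq. (5) fails has vanishing Gibbs weight. This proves part (b). ∎
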